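# Dimension-Free Concentration of Belief Net Posteriors, with Error Bars for Gaussian Network Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

The response of a belief net to a query is uncertain when the parameters are learned from data. The delta method and network doubling approximate this uncertainty, with asymptotic support for a fixed discrete network. We prove a finite-sample concentration inequality for the whole posterior. It covers discrete, Gaussian, and conditional Gaussian networks on any known acyclic graph, given complete data and the usual independent conjugate priors. Its only constant is an effective sample size $m$, determined by the hyperparameters. (A continuous node with $d$ continuous parents needs more than $d+3$ posterior degrees of freedom.) For Gaussian networks we deduce error bars under arbitrary point evidence. Every partial correlation has posterior variance at most $1/m$ on Fisher's $z$ scale. Every conditional mean obeys a Student-type tail bound at the scale of a direct regression on the evidence. We also bound the errors of the doubling approximations in Gaussian networks, when the dimension and leverage of the evidence are moderate relative to $m$. The number of unobserved variables does not appear in these bounds.

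## 1 INTRODUCTION

Three variables are enough to show the problem. Let $X_1$ and $X_2$ be independent physiological quantities, and let $Y=\beta_1X_1+\beta_2X_2+\text{noise}$ be a test that responds to both. Take $X_1$, $X_2$, and the noise to be normal, with mean zero for the moment and variances $\sigma_1^2,\sigma_2^2,\sigma^2$. On seeing $Y=y$, the network estimates $X_1$ by

$$q(\Theta)=\frac{\beta_1\sigma_1^2\,y}{\beta_1^2\sigma_1^2+\beta_2^2\sigma_2^2+\sigma^2}. \tag{1}$$

After learning, this response is a ratio of polynomials in heavy-tailed random parameters $\Theta$. An analyst who ignored the network would regress $X_1$ on $Y$ and report a Student interval. One would hope that the network is at least about as certain as that analyst, even when thousands of uncertain parameters lie between hypothesis and evidence.

Van Allen *et al.* (2001, 2008) derived delta method error bars for discrete networks. Hooper *et al.* (2009) obtained more accurate approximations from a doubled network. They formulated the method for continuous and hybrid networks too, but gave convergence rates only for a fixed discrete network. Hooper (2008) identified queries with exact beta distributions. Nakamura *et al.* (2026) compute exact variances of marginal probabilities at bounded treewidth. Finite-sample tail bounds are available for linear functions of a Dirichlet vector, and for independent sums of these (Elder, 2016; Marchal and Arbel, 2017; Perrault *et al.*, 2024). None of this work controls (1), which is nonlinear and conditions on an event of probability zero.

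Network doubling compares two observations that share their parameters. We instead compare two copies of the network with different parameters, and show that the posterior concentrates in the Kullback–Leibler divergence between the copies. One consequence is that any two measurable sets $\mathcal A,\mathcal B$ of parameter values satisfy

$$P(\Theta\in\mathcal A)\,P(\Theta\in\mathcal B)\le\sup_{\theta\in\mathcal A,\ \vartheta\in\mathcal B}\Big(\int\sqrt{p_\theta\,p_\vartheta}\Big)^{2m}. \tag{2}$$

Here $p_\theta$ is the joint density of the network and $m$ is its effective sample size. The sets need not be convex, and no parameter count appears. In Gaussian networks, conditional queries turn out to be Lipschitz in the same geometry. Fisher's (1924) variance of about $1/n$ for a transformed partial correlation then becomes an upper bound $1/m$, valid for every graph and every conditioning set.

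Our main inequality is a transportation inequality in the sense of Marton (1996) and Talagrand (1996), in the dual form of Bobkov and Götze (1999). For a single log-concave density, such inequalities are known (Bobkov and Ledoux, 2000; Cordero-Erausquin, 2017), and we use that result at each node. Belief nets are in general curved exponential families (Geiger *et al.*, 2001), so it does not give our inequality for the whole network. The new step is an induction along the graph, modeled on the product argument of Maurey (1991), in which the cost at each node depends on the parameters upstream.

Section 2 describes the model and defines $m$. Section 3 proves the concentration inequality. Sections 4 and 5 apply it to Gaussian responses and to network doubling. Section 6 compares the bounds with exact distributions, Section 7 treats computation and the size of $m$, and Section 8 lists contributions and limitations.

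## 2 BACKGROUND

### 2.1 NETWORK AND POSTERIOR

We adopt the model of Hooper *et al.* (2009). There are $N$ variables, listed in topological order, and the parents of a discrete variable are all discrete. Complete data and conjugate priors give a posterior with the following independent blocks.

- A discrete variable $B$ with parents $A$ has, for each value $a$, a Dirichlet row $\theta_{B|a}$. Its hyperparameters are positive, with sum $\alpha_{\cdot|a}$.

- A continuous variable $Y$ has discrete parents $A$ and $d$ continuous parents $X$. Put $\tilde X=(1,X^T)^T$. Given $A=a$ and $X$, the law of $Y$ is $N(\tilde X^T\beta_a,\sigma_a^2)$, where
$$\beta_a\mid\sigma_a^2\sim N_{d+1}\big(\mu_a,\sigma_a^2(\nu_a\Psi_a)^{-1}\big),\qquad \nu_a\tau_a^2/\sigma_a^2\sim\chi^2_{\nu_a}.$$

We assume $\nu_a>d+3$ throughout. A network is *Gaussian* if it has no discrete variables. The symbols $P$, $E$, and Var refer to the posterior, while $P_\theta$ and $E_\theta$ refer to the network with parameters $\theta$. We write

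$$K(\theta',\theta)=E_{\theta'}\log\frac{p_{\theta'}}{p_\theta},\qquad \phi(t)=t-1-\log t.$$

A prime on a quantity means that it is evaluated at $\theta'$.

### 2.2 EFFECTIVE SAMPLE SIZE

At each node, define the predictive moments of its parents:

$$\hat p_a=E\{P_\Theta(A=a)\},\qquad \hat M_a=E\big[E_\Theta\{1(A=a)\tilde X\tilde X^T\}\big].$$

These are finite by induction along the graph, since every $\nu_a$ exceeds 2. We call $m>0$ an *effective sample size* if, at every node and for every $a$,

$$\begin{aligned}
&\alpha_{\cdot|a}\ge m\hat p_a &&\text{(discrete nodes)},\\
&\nu_a\Psi_a\succeq m\hat M_a,\quad \nu_a-d-3\ge m\hat p_a &&\text{(continuous nodes)}.
\end{aligned}\tag{3}$$

Thus each node holds at least as much information as $m$ predicted cases would supply. Such an $m$ always exists, and the largest one gives the best bounds. It remains valid when the last node is deleted.

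For a discrete network with BDe hyperparameters and no unmarried parents, the largest $m$ is the usual equivalent sample size of the posterior. Section 7 relates $m$ to the number of observations in Gaussian networks.

### 2.3 TWO CLASSICAL INEQUALITIES

Both results below can be found in Brascamp and Lieb (1976).

- *Prékopa–Leindler.* Let $0<\epsilon<1$, and let $u,v,w\ge0$ be measurable on $\mathbb R^p$. If $w((1-\epsilon)x+\epsilon y)\ge u(x)^{1-\epsilon}v(y)^\epsilon$ for all $x,y$, then $\int w\ge(\int u)^{1-\epsilon}(\int v)^\epsilon$.

- *Brascamp–Lieb.* Let $e^{-V}$ be a probability density on an open convex set, with $V$ smooth and $\nabla^2V\succ0$. Then bounded smooth functions $h$ satisfy $\mathrm{Var}(h)\le E\{\nabla h^T(\nabla^2V)^{-1}\nabla h\}$.

The second inequality extends to bounded $h$ with a locally square integrable weak gradient, by mollifying on an increasing sequence of compact convex subsets.

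## 3 COMPARING TWO COPIES OF A NETWORK

Say that a distribution has *property T with cost* $c\ge0$ if

$$f(y)\le F(x)+c(x,y)\ \text{ for all }x,y\qquad\Longrightarrow\qquad \log Ee^{f}\le EF. \tag{4}$$

Here $f$ and $F$ are measurable, $f$ may equal $-\infty$, and $F$ is real with $EF_+<\infty$.

It suffices to check (4) for bounded functions. Indeed, clipping both functions to $[-s,t]$ preserves the hypothesis, because $c\ge0$. The bounded case then gives $\log Ee^{\min(f,t)}\le E\max(F,-s)$, and we let $s,t\to\infty$.

### 3.1 ONE NODE

Let $e^{-V}$ be a probability density on an open convex set, with $V$ convex and differentiable. Put

$$B_V(x,y)=V(y)-V(x)-\nabla V(x)^T(y-x).$$

This density has property T with cost $B_V$. We recall the argument, which follows Bobkov and Ledoux (2000). Take bounded $f,F$ as in (4) and put $z=(1-\epsilon)x+\epsilon y$. Then

$$(1-\epsilon)V(x)+\epsilon V(y)-V(z)=(1-\epsilon)B_V(z,x)+\epsilon B_V(z,y)\ge\epsilon\{f(y)-F(z)\}.$$

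Prékopa–Leindler therefore applies to $u=e^{-V}$, $v=e^{f-V}$, and $w=e^{\epsilon F-V}$, extended by zero. It gives $\log Ee^f\le\epsilon^{-1}\log Ee^{\epsilon F}$. The right side tends to $EF$ as $\epsilon\to0$.

We apply this to the parameters $\eta$ of one node, in natural coordinates.

For a discrete node, use the log-odds of each entry against the first entry in its row. In these coordinates the posterior density is proportional to $\prod_{a,b}\theta_{b|a}^{\alpha_{b|a}}$. Hence $V$ is convex and

$$B_V(\eta',\eta)=\sum_a\alpha_{\cdot|a}\,\mathrm{KL}(\theta'_{B|a}\,\|\,\theta_{B|a}). \tag{5}$$

For a continuous node, use $\lambda_a=\sigma_a^{-2}$ and $\xi_a=\lambda_a\beta_a$. Including the Jacobian $\lambda_a^{-(d+1)}$, we find

$$V=\sum_a\Big\{\frac{\xi_a^T\nu_a\Psi_a\xi_a}{2\lambda_a}-\frac{\nu_a-d-3}{2}\log\lambda_a\Big\}+\text{an affine function}.$$

This is convex, and

$$B_V(\eta',\eta)=\sum_a\Big\{\frac{(\beta_a-\beta_a')^T\nu_a\Psi_a(\beta_a-\beta_a')}{2\sigma_a^2}+\frac{\nu_a-d-3}{2}\,\phi\Big(\frac{\sigma_a'^2}{\sigma_a^2}\Big)\Big\}. \tag{6}$$

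### 3.2 THE WHOLE NETWORK

We claim that the posterior has property T with cost $mK$. Write $\theta=(\zeta,\eta)$, where $\eta$ belongs to the last node. The chain rule gives

$$K(\theta',\theta)=K(\zeta',\zeta)+c(\zeta';\eta',\eta). \tag{7}$$

The last term is the divergence between the two conditional laws of the last node, averaged over its parents under $P_{\zeta'}$. It does not involve $\zeta$.

Average this term over the posterior of $\zeta'$. For a discrete node, the result is (5) with $\hat p_a$ in place of $\alpha_{\cdot|a}$. For a continuous node, it is (6) with $\hat M_a$ in place of $\nu_a\Psi_a$ and $\hat p_a$ in place of $\nu_a-d-3$. So (3) yields

$$m\,E_{\zeta'}\,c(\zeta';\eta',\eta)\le B_V(\eta',\eta), \tag{8}$$

where, in this section, $E_{\zeta}$ and $E_{\zeta'}$ denote posterior averages over the upstream parameters.

Now use induction on $N$, starting from the empty network. Let $f,F$ be bounded, with $f(\theta)\le F(\theta')+mK(\theta',\theta)$. For fixed $\eta$ and $\eta'$, (7) reads

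$$f(\zeta,\eta)\le\big\{F(\zeta',\eta')+m\,c(\zeta';\eta',\eta)\big\}+mK(\zeta',\zeta).$$

The expression in braces is an integrable function of $\zeta'$ alone. The induction hypothesis and (8) give

$$\log E_\zeta e^{f(\zeta,\eta)}\le E_{\zeta'}F(\zeta',\eta')+B_V(\eta',\eta).$$

This is the hypothesis of (4) for the last node. Section 3.1 and the independence of $\zeta$ and $\eta$ now give $\log Ee^f\le EF$. We have proved the main result.

**Theorem 1.** Assume the model of Section 2.1, on any acyclic graph, and let $m$ satisfy (3). Let $f,F$ be measurable with $EF_+<\infty$. If

$$f(\theta)\le F(\theta')+mK(\theta',\theta)\quad\text{for all }\theta,\theta',$$

then $\log Ee^{f(\Theta)}\le EF(\Theta)$.

The order of integration matters. The unaveraged cost $c$ can exceed $B_V$ by any factor, because the variance of a parent is unbounded under the posterior. Integrating the ancestors first places this cost inside $F$, where only its mean counts. No union bound over nodes is needed.

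### 3.3 HYPOTHESES, DECISIONS, AND VARIANCES

First let $f$ be zero on a set $\mathcal A$ and $-\infty$ elsewhere. Theorem 1 gives

$$\log P(\Theta\in\mathcal A)\le-m\,E\inf_{\theta\in\mathcal A}K(\Theta,\theta).$$

The infimum is measurable because $K$ is continuous. Add the same bound for $\mathcal B$. Jensen's inequality gives $K(\theta',\theta)+K(\theta',\vartheta)\ge-2\log\int\sqrt{p_\theta p_\vartheta}$, and (2) follows.

Next let $U(\theta)=\sup_uE_\theta u$, where $u$ ranges over any nonempty family of measurable functions with values in $[0,1]$. Examples are the accuracy of the best classifier and the maximum expected utility of a decision based on observed variables. Let $s$ be real and put $b=1-e^{-s}$. Jensen's inequality and the bound $e^{-su}\le1-bu$ give

$$-\log(1-bE_\theta u)\le sE_{\theta'}u+K(\theta',\theta).$$

Take suprema over $u$ if $s>0$, and infima if $s<0$. In both cases $-\log(1-bU)\le sU'+K$. With $\mu_u=EU$, Theorem 1 gives

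$$E(1-bU)^{-m}\le(1-b)^{-m\mu_u}\qquad(b<1). \tag{9}$$

Equality holds for a beta variable of total mass $m$, a case of the identity of Cifarelli and Regazzini (1990). Comparing the terms in $b^2$ bounds the variance of $U$. Markov's inequality with $b=(t-\mu_u)/\{t(1-\mu_u)\}$ bounds its tails.

Finally, let $I(\theta)$ be the Fisher information of one complete observation, so that $K(\theta,\theta+h)=\frac12h^TIh+o(|h|^2)$. It is positive definite and block diagonal, with one block per node. We claim that every continuously differentiable $q$ satisfies

$$\mathrm{Var}\{q(\Theta)\}\le m^{-1}E\{\nabla q^TI^{-1}\nabla q\}. \tag{10}$$

Assume the right side is finite and, at first, that $q$ is bounded. Put $h(\eta)=E_\zeta q$, so that $\mathrm{Var}(q)=E\,\mathrm{Var}(q\mid\eta)+\mathrm{Var}(h)$. By induction, the first term is bounded by the contribution of the first $N-1$ blocks to (10).

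Let $I_N$ be the last block. Expanding (8) at $\eta=\eta'$ gives $mE_\zeta I_N\preceq\nabla^2V$. By Cauchy–Schwarz,

$$(E_\zeta|\nabla_\eta q|)^2\le E_\zeta(\mathrm{tr}\,I_N)\;E_\zeta(\nabla_\eta q^TI_N^{-1}\nabla_\eta q).$$

Hence $E_\zeta\nabla_\eta q$ is locally square integrable, and by Fubini's theorem it is the weak gradient of $h$. Brascamp–Lieb and the convexity of $(v,J)\mapsto v^TJ^{-1}v$ give

$$m\,\mathrm{Var}(h)\le E\{\nabla h^T(E_\zeta I_N)^{-1}\nabla h\}\le E\{\nabla_\eta q^TI_N^{-1}\nabla_\eta q\}.$$

This proves (10) for bounded $q$. In general, apply it to $t\tanh(q/t)$, write the variance as half the mean squared difference of two independent copies, and use Fatou's lemma as $t\to\infty$.

**Proposition 1.** Under the assumptions of Theorem 1, inequalities (2) and (10) hold. Every optimal value $U$ as above, with $0<\mu_u<1$, satisfies

$$\mathrm{Var}(U)\le\frac{\mu_u(1-\mu_u)}{m+1},\qquad P(U\ge t)\le e^{-m\,\mathrm{kl}(\mu_u,t)}\quad(\mu_u\le t<1),$$

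where kl is the Bernoulli divergence. The same tail bound holds for $P(U\le t)$ when $0<t\le\mu_u$.

Inequality (10) says that the delta method variance, computed from the Fisher information and averaged over the posterior, is never too small.

## 4 GAUSSIAN NETWORKS

In Sections 4 and 5 the network is Gaussian. Fix a hypothesis variable $H$ and $k\ge0$ other variables $\boldsymbol E$, observed at an arbitrary value $e$. Define

$$\begin{aligned}
Q&=E_\Theta(H\mid\boldsymbol E=e), & \kappa&=1+(e-E_\Theta\boldsymbol E)^T\,\mathrm{Cov}_\Theta(\boldsymbol E)^{-1}(e-E_\Theta\boldsymbol E),\\
G&=\mathrm{Var}_\Theta(H\mid\boldsymbol E=e), & S&=\sqrt{G\kappa}.
\end{aligned}$$

We call $\kappa$ the leverage of the evidence. The quantity $S/\sqrt m$ is the textbook large-sample standard error for the fitted value at $e$, when $H$ is regressed on $\boldsymbol E$ using $m$ cases.

### 4.1 CONDITIONING IS A CONTRACTION

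Let $M$ be the second moment matrix, under $P_\theta$, of the vector consisting of the constant 1 and all $N$ variables. Let $\ell_-$ and $\ell_+$ be the smallest and largest of the $N+1$ eigenvalues $\ell_i$ of $M^{-1}M'$. Then

$$K(\theta',\theta)=\tfrac12\sum_i\phi(\ell_i),\qquad \ell_-M\preceq M'\preceq\ell_+M. \tag{11}$$

The first identity is the usual Gaussian divergence, since $\det M$ equals the determinant of the covariance matrix. Write $\ell_\pm=te^{\pm\Delta}$. Keeping only these two eigenvalues gives

$$K(\theta',\theta)\ge t\cosh\Delta-1-\log t\ge\log\cosh\Delta. \tag{12}$$

Call a function $Z$ *stable* if $|Z(\theta)-Z(\theta')|\le\Delta$ for all $\theta,\theta'$.

To find stable functions, note that a positive definite form in two variables is a multiple of $(u+xv)^2+y^2v^2$, for a unique point $(x,y)$ with $y>0$. Give this half-plane the hyperbolic metric $(dx^2+dy^2)/y^2$, with distance $\rho$. If $J,J'$ are the matrices of two such forms, scaled to have determinant one, then

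$$\tfrac12\mathrm{tr}(J^{-1}J')=1+\frac{(x-x')^2+(y-y')^2}{2yy'}=\cosh\rho.$$

The eigenvalues of $J^{-1}J'$ are therefore $e^{\pm\rho}$. In particular, $\rho\le\Delta$ whenever the ratio of the two forms varies by a factor of at most $e^{2\Delta}$. We use this twice.

- *Partial correlations.* The form $\mathrm{Var}_\theta(uH_1+vH_2\mid\boldsymbol E)$ is a minimum of $w^TMw$ over a set of vectors $w$ that does not depend on $\theta$. By (11), its point moves a distance at most $\Delta$. The partial correlation is $r=x/\sqrt{x^2+y^2}$, so $\operatorname{artanh}r=\operatorname{arsinh}(x/y)$. This function has hyperbolic gradient of length one. Hence $\operatorname{artanh}r$ is stable.

- *Responses.* Minimize $w^TM^{-1}w$ over vectors whose $H$ coordinate is $u$ and whose constant and evidence coordinates are $-v(1,e)$. Block inversion gives the value $G^{-1}\{(u+Qv)^2+S^2v^2\}$. By (11),
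$$\rho\big((Q,S),(Q',S')\big)\le\Delta. \tag{13}$$

A hyperbolic ball of radius $\rho$ about $(Q',S')$ is a Euclidean disc with center $(Q',S'\cosh\rho)$ and radius $S'\sinh\rho$. So (12) and (13) imply $(Q-Q')^2\le S'^2(e^{2K}-1)$. Letting $\theta\to\theta'$, we obtain

$$\nabla Q^TI^{-1}\nabla Q\le S^2. \tag{14}$$

### 4.2 ERROR BARS

Let $Z$ be stable. By (12), $|Z(\Theta)-Z(\theta_0)|\le K(\Theta,\theta_0)+\log2$ for any fixed $\theta_0$. The right side is integrable, because $M$ and $\log\det M=\sum\log\sigma^2$ are integrable. Thus $EZ$ is finite.

Put $\psi(s)=\sup_x(sx-\log\cosh x)$ for $|s|<1$. By (12), $sZ\le sZ'+\psi(s)+K$. Theorem 1 gives

$$\log E\,e^{ms(Z-EZ)}\le m\psi(s).$$

Since $\psi(s)=s^2/2+O(s^4)$, this bounds the variance. Markov's inequality with $s=\pm\tanh x$ bounds the tails. For $x\ge0$ we get

$$\mathrm{Var}(Z)\le1/m,\qquad P\{\pm(Z-EZ)\ge x\}\le(\cosh x)^{-m}. \tag{15}$$

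The response $Q$ is not itself stable, so we center it geometrically. By (13) and (15), the distance from $(Q,S)$ to a fixed point has a finite second moment. Let $(\bar q,\bar s)$ minimize that moment. Let $(\rho,\omega)$ be geodesic polar coordinates of $(Q,S)$ about this point, and put $Z_{\omega_0}=\rho\cos(\omega-\omega_0)$.

The first-order condition for the minimum is $EZ_{\omega_0}=0$ for every direction $\omega_0$. The metric $d\rho^2+\sinh^2\!\rho\,d\omega^2$ dominates $d\rho^2+\rho^2d\omega^2$, so each $Z_{\omega_0}$ is stable. Using two perpendicular directions in (15) gives

$$E\{\log^2(S/\bar s)\}\le E\rho^2\le2/m.$$

For $x>0$, the vertical line $Q=\bar q+x\bar s$ is a geodesic at distance $\rho_0=\operatorname{arsinh}x$ from the center. Let $\omega_0$ be the direction of its nearest point. By the right-triangle formula, the far side of this line is

$$\{\tanh\rho\,\cos(\omega-\omega_0)\ge\tanh\rho_0\}.$$

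Concavity of $\tanh$ on $[0,\infty)$ shows that $Z_{\omega_0}\ge\rho_0$ there. By (15), this side has probability at most $(\cosh\rho_0)^{-m}=(1+x^2)^{-m/2}$. The lower tail is symmetric.

For the conditional variance, (11) gives $\ell_-\le G'/G\le\ell_+$, and hence $\phi(G'/G)\le2K$. When $1+bG>0$, the inequality $\log t\le t-1$ at $t=(1+bG)G'/G$ gives $\log(1+bG)\le bG'+2K$. Theorem 1 yields

$$E(1+bG)_+^{m/2}\le e^{mb\,EG/2}.$$

Markov's inequality with $b=(1-1/t)/EG$ proves the last part of the following theorem. The other parts follow from (10), (14), (15), and the centering argument.

**Theorem 2.** Assume a Gaussian network as in Section 2.1, and let $m$ satisfy (3). The following hold for every set of evidence variables and every value $e$.

(a) If $r$ is the partial correlation of two other variables given $\boldsymbol E$, then $Z=\operatorname{artanh}r$ satisfies (15).

(b) $\mathrm{Var}(Q)\le E(S^2)/m$. Moreover, there are constants $\bar q$ and $\bar s$ with $E\{\log^2(S/\bar s)\}\le2/m$ such that, for all $t\ge0$,
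$$P\Big\{\pm(Q-\bar q)\ge\frac{t\,\bar s}{\sqrt m}\Big\}\le\Big(1+\frac{t^2}{m}\Big)^{-m/2}.$$

(c) $P(G\ge t\,EG)\le e^{-m\phi(1/t)/2}$ for $t\ge1$. The same bound holds for $P(G\le t\,EG)$ when $0<t\le1$.

## 5 ACCURACY OF NETWORK DOUBLING

In this section $Q$ may be any query, with posterior mean $\mu_q$ and finite variance $\sigma_{qq}$. Let $R$ be the density of $\boldsymbol E$ at $e$ under $P_\Theta$, and put $W_j=R^j/E(R^j)$. The approximations of Hooper *et al.* (2009) include

$$\hat q_j=E(QW_j)\ \ (j=1,2),\qquad \hat q_3=2\hat q_1-\hat q_2,\qquad \hat v_2=E\{(Q-\hat q_2)^2W_2\}.$$

Their errors are governed by the fluctuations of $R$. We bound these in terms of

$$\gamma=\{k+1+(E\kappa^4)^{1/2}\}/m.$$

Let $M_E$ be the block of $M$ for the constant and the evidence. Put $p=k+1$ and $\tilde e=(1,e^T)^T$. Then $\kappa=\tilde e^TM_E^{-1}\tilde e$, and $\log R=-\frac12(\log\det M_E+\kappa)$ plus a constant.

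Both $\kappa$ and $\log R$ have moments of all orders. Indeed, $\kappa-1$ is at most the sum of squared standardized residuals at any fixed completion of $e$, and these residuals have all moments. Also, $\log\det M_E$ lies between $\sum_{\boldsymbol E}\log\sigma^2$ and $p\log\mathrm{tr}\,M$.

Choose coordinates in which $M_E'$ is the identity, and put $J=M_E^{-1}$. Marginalization decreases divergence, so for $t>0$,

$$2(\log R-\log R'-tK)\le(t+1)\log\det J-t\,\mathrm{tr}J-\tilde e^TJ\tilde e+\kappa'+tp.$$

The right side is largest at $J=(t+1)(t\,\mathrm{Id}+\tilde e\tilde e^T)^{-1}$, where it equals

$$p\{(t+1)\log(1+1/t)-1\}+\kappa'-(t+1)\log(1+\kappa'/t).$$

For $x\ge0$ we have $(1+x)\log(1+x)\le x+x^2/2$ and $\log(1+x)\ge x-x^2/2$. Hence

$$\log R\le\log R'+\frac{p+\kappa'^2}{4t}+tK. \tag{16}$$

Put $L=\log R-E\log R$. Multiply (16) by $s>0$, take $t=m/s$, and apply Theorem 1:

$$Ee^{sL}\le e^{s^2\gamma/4}. \tag{17}$$

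Since $Ee^{jL}\ge1$, it follows that $\chi_j^2:=\mathrm{Var}(W_j)\le e^{j^2\gamma}-1$. Cauchy–Schwarz now gives

$$|\hat q_j-\mu_q|\le\chi_j\sigma_{qq}^{1/2},\qquad |\hat v_2-\sigma_{qq}|\le\chi_2\{E(Q-\mu_q)^4\}^{1/2}+\chi_2^2\sigma_{qq}.$$

To treat $\hat q_3$, suppose $\gamma\le1$ and let $C$ denote absolute constants. The identity $2W_1-W_2=1-(W_1-1)^2+\chi_1^2W_2$ gives

$$|\hat q_3-\mu_q|\le\sigma_{qq}^{1/2}\big[\{E(W_1-1)^4\}^{1/2}+\chi_1^2\chi_2\big].$$

Optimizing $t$ in (16) and letting $\theta\to\theta'$ shows that $\nabla L^TI^{-1}\nabla L\le(p+\kappa^2)/2$. Apply (10) to $L$ and to $L^2$. We get $EL^4\le\gamma^2/4+2\gamma(EL^4)^{1/2}$, so $EL^4\le9\gamma^2$. By (17), $P(L>x)\le e^{-x^2/\gamma}$ for $x\ge0$. Therefore

$$E(e^L-1)^4\le EL^4+\int_0^\infty4x^3e^{4x-x^2/\gamma}\,dx\le C\gamma^2.$$

Finally, $Ee^L\ge1$ implies $E(W_1-1)^4\le16E(e^L-1)^4$. The results are collected below.

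**Theorem 3.** Assume a Gaussian network as in Section 2.1, with $m$ satisfying (3). Every query with finite variance satisfies

$$|\hat q_j-\mu_q|\le\big(e^{j^2\gamma}-1\big)^{1/2}\sigma_{qq}^{1/2}\qquad(j=1,2).$$

If $\gamma\le1$, then for an absolute constant $C$,

$$|\hat q_3-\mu_q|\le C\gamma\,\sigma_{qq}^{1/2},\qquad |\hat v_2-\sigma_{qq}|\le C\gamma^{1/2}\{E(Q-\mu_q)^4\}^{1/2},$$

where the last bound assumes a finite fourth moment.

For a conditional mean with $\gamma\le1$, Theorem 2(b) converts these into errors of order $m^{-1}$ for $\hat q_1,\hat q_2$ and $m^{-3/2}$ for $\hat q_3$. Those are the rates that Hooper *et al.* (2009) state for a fixed discrete network. Here the constants depend only on $k$, $E\kappa^4$, and $E(S^2)$.

## 6 EXACT EXAMPLES

A single binary node with $\alpha_\cdot=m$ attains the variance bound for $U$ in Proposition 1. The factor $m$ in Theorem 1 therefore cannot be increased in general.

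For a Gaussian example, take a root $H$ with $k$ children. Give the root $\nu=m+3$ and $\nu\Psi=\nu\tau^2=m$. Give each child $\nu=m+4$ and $\nu\Psi=m\,\mathrm{Id}_2$. Set every $\mu$ to zero. The predictive second moment of $H$ is one, so (3) holds with equality.

- With no evidence, the response for $H$ is its intercept and $S=\sigma_H$. Its variance is exactly $E(S^2)/m$. Its law is Student with $m+3$ degrees of freedom, while Theorem 2(b) gives tail exponent $m$.

- Let $Z$ be the transformed correlation between $H$ and a child with slope $\beta$ and noise variance $\sigma^2$. Then $\sinh Z=\beta\sigma_H/\sigma$ is a standard normal divided by an independent $\chi_{m+3}$ variable. The density of $Z$ is proportional to $(\cosh z)^{-(m+3)}$, and its variance is asymptotic to $1/m$.

- With all children observed, $1/G=\sigma_H^{-2}+\sum_i\beta_i^2/\sigma_i^2$. Hence $m/G\sim\chi^2_{m+3+k}$. The predictive second moments give a conditional variance of one, which falls outside the error bars once $k$ is large relative to $\sqrt m$.

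The last example shows why Theorem 2 is centered at posterior quantities. With much evidence, the posterior can be tightly concentrated far from a plug-in value.

## 7 COMPUTATIONAL ISSUES

We continue with Gaussian networks. The matrix $\hat M=E(M)$ is obtained in one forward pass. Write $\hat E$ for predictive expectation and $\hat M_X$ for the block of the constant and the parents of $Y$. If $Z$ is an earlier variable or the constant, then

$$\hat E(YZ)=\mu^T\hat E(\tilde XZ),\qquad \hat E(Y^2)=\mu^T\hat M_X\mu+\frac{\nu\tau^2}{\nu-2}\big[1+\mathrm{tr}\{(\nu\Psi)^{-1}\hat M_X\}\big].$$

The largest $m$ then requires one eigenvalue calculation per node. The number of operations is polynomial for every graph.

One posterior draw gives a conservative interval for a conditional mean. Let $(Q^*,S^*)$ be computed from an independent draw. Apply (15) to two perpendicular directions for each of $(Q,S)$ and $(Q^*,S^*)$. The triangle inequality gives, jointly over both draws,

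$$P\{|Q-Q^*|>S^*\sinh(2\sqrt2\,x)\}\le8(\cosh x)^{-m}.$$

It remains to ask whether $m$ is large when there are far more variables than observations. The proof of Theorem 2(c) applies unchanged to $u^TMu$, for any fixed $u\ne0$. For $0<\epsilon\le1/2$ and $t=1\pm\epsilon/2$, both $\phi(t)$ and $\phi(1/t)$ are at least $2\epsilon^2/25$.

The unit sphere in $\mathbb R^p$ has a $1/4$-net with at most $9^p$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on that net (Vershynin, 2018). So any $p\times p$ principal block satisfies

$$P\{M_X\not\succeq(1-\epsilon)\hat M_X\}\le2\cdot9^pe^{-m\epsilon^2/25}. \tag{18}$$

There is a matching sampling bound. If $Z$ is normal with $EZ^2=1$ and any mean, direct calculation gives $Ee^{sZ^2}\le(1-2s)^{-1/2}$ for $s<1/2$. The chi-square Chernoff bound and the same net give, for $n$ observations,

$$P_\theta\Big\{\sum_{i=1}^n\tilde X_i\tilde X_i^T\not\succeq(1-\epsilon)nM_X\Big\}\le2\cdot9^pe^{-n\epsilon^2/25}. \tag{19}$$

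Now draw $\Theta$ from a proper conjugate prior and the data from $P_\Theta$. Let $d$ bound the number of parents, put $m_0=(1-\epsilon)^2n$, and suppose $\epsilon n\ge d+3$. Updating gives $\nu\ge n$ and $\nu\Psi\succeq\sum_i\tilde X_i\tilde X_i^T$. The degrees of freedom condition in (3) thus holds with $m_0$.

Consider the first node at which the matrix condition fails with $m_0$. One of the events in (18) and (19) must occur for its parents. Whether the earlier nodes satisfy (3) depends only on the data, and given the data $\Theta$ has the posterior law. So (18) applies to the earlier nodes with $m_0\ge n/4$. Summing over the possible first nodes proves the following result.

**Proposition 2.** Let a Gaussian network have $N$ nodes, each with at most $d$ parents. Draw its parameters from a proper conjugate prior and then draw $n$ complete observations. For $0<\epsilon\le1/2$ with $\epsilon n\ge d+3$, the value $m=(1-\epsilon)^2n$ satisfies (3) with probability at least

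$$1-4N\cdot9^{d+1}e^{-n\epsilon^2/100}.$$

In this setting, $m$ is close to $n$ as soon as $n$ is large relative to $d+\log N$.

## 8 CONCLUSION

Several questions remain. Theorem 1 and Proposition 1 cover hybrid networks, but our explicit tail bounds for point evidence cover only Gaussian networks. The bound for $\hat v_2$ involves a fourth moment and does not give relative error of order $m^{-1}$. We have not analyzed the other adjustments of Hooper *et al.* (2009), or incomplete data. Our intervals are credible intervals, and we make no claim about coverage at a fixed parameter value.

The results established here are as follows.

- A concentration inequality for the conjugate posteriors of Section 2.1, on any acyclic graph. Its only constant is the effective sample size, and that constant is optimal in general.

- Finite-sample error bars for conditional means, conditional variances, and partial correlations in Gaussian networks, under arbitrary point evidence.

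- Error bounds for the doubling approximations $\hat q_1,\hat q_2,\hat q_3,\hat v_2$ in Gaussian networks with $\gamma\le1$, with no factor depending on the number of unobserved variables.

These are worst-case guarantees, and $m$ is limited by the least informed node. When the structure makes a response much more certain than a direct regression would be, the delta method or doubling can report narrower approximate intervals. Theorem 2 remains valid in networks too large for their asymptotic justification to apply.
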